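\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\x}{{\bf x}}
\newcommand{\F}{\bar F}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Consistency in fractional binomial regression]{A necessary and sufficient condition for consistency in the fractional binomial regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Breece proved that the maximum likelihood estimator in fractional binomial regression is weakly consistent when the parameter set is compact, the covariates are bounded, and the number of trials $N$ is fixed. We remove all three restrictions. For i.i.d.\ covariates with an arbitrary distribution, the unrestricted estimator is strongly consistent at every parameter value if and only if the covariates are not collinear, $N\geq3$ for large sample sizes $n$, and $N\leq n^{2+o(1)}$. When this condition fails, no estimator is consistent at every parameter value. The exponent 2 comes from a phase transition at $H=1/2$ in the Hellinger distance between fractional binomial distributions. We also give a finite-sample bound for arbitrary designs and, for fixed and possibly unknown $N$, prove asymptotic normality and efficiency under a second moment condition.
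\end{abstract}
\maketitle

\section{Introduction}

A count response with many zeros is usually described by mixing a standard count distribution with a point mass at zero. The fractional binomial (FB) distribution of Lee \cite{Lee} produces the extra zeros through dependence instead. It is the law of the number of successes in $N$ stationary binary trials whose covariance at lag $j$ is proportional to $j^{2H-2}$. Lee and Breece \cite{LB} linked its three parameters to covariates. Their Theorem 3.3 states that the maximum likelihood estimator (MLE) converges in probability when the parameter is confined to a known compact set, the covariates are bounded and not collinear, and $N$ is fixed. The estimator in their data analysis is unrestricted, and so lies outside that theorem. We know of no later consistency result for this model.

Similar restrictions occur for related models. The asymptotic theory of zero-inflated binomial regression in \cite{DBL} assumes bounded covariates, and the existence of the MLE in zero-inflated logistic regression is studied in \cite{TEY}. Reverbel and Segers \cite{RS} recently removed compactness in a Fr\'echet regression model. They compactify the parameter space and show that the expected log-likelihood is $-\infty$ on the boundary. The FB model does not have this property: it tends to binomial regression as the dependence vanishes.

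In this work, we determine when the unrestricted MLE is consistent, allowing $N=N_n$ to depend on the sample size $n$. Our main result, Theorem \ref{main}, shows that it is strongly consistent at every parameter value if and only if the covariates are not collinear, $N_n\geq3$ for large $n$, and
\[
a:=\limsup_{n\to\infty}\frac{\ln N_n}{\ln n}\leq 2 .
\]
No moment of the covariates is needed, and no other estimator is consistent under a weaker condition. At a given parameter value, it suffices that $a<\infty$ and $a(1/2-H_\dagger)<1$, where $H_\dagger$ is the highest level of $H$ above which the design still has full rank. This threshold is sharp for saturated designs and for the FB distribution without covariates.

Thus too many trials can make estimation impossible. For $H<1/2$ the count is nearly normal, and a normal law reveals only two of the three parameters. The third is carried by rare long runs of failures, which are visible in about one out of $N^{1/2-H}$ observations. Duval and Hoffmann \cite{DH} and Duval \cite{Duv} found a loss of information of this kind for coarsely observed compound Poisson processes, and our impossibility proof follows their idea of Gaussian approximation. The positive result is harder, because the true distribution must be separated from all competitors, uniformly in $N$ and up to the boundary of the parameter space. We do this by comparing tail probabilities at two levels, a device used in \cite{AJ} to estimate the jump activity of a semimartingale.

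Section 2 recalls the model and gives its renewal form. Section 3 studies the distance between FB distributions for large $N$. The results on the MLE are proved in Section 4, and Section 5 closes with a discussion.

\section{Fractional binomial regression model}

For $\theta=(p,H,c^\circ)\in(0,1)^3$, put
\[
\beta=2-2H,\qquad r=2^{-\beta},\qquad w=\tfrac12\big(r+\sqrt{r^2+4p(1-r)}\big),\qquad \bar c=w-p .
\]
The parametrization of \cite{LB} is $c=c^\circ\min\{1-p,\bar c\}$. From $w^2=rw+p(1-r)$ we get
\begin{equation}\label{cbar}
1-w=\frac{\bar c\,(1-r)}{w},\qquad \bar c=\frac{(1-p)w}{w+1-r}\in(0,1-p).
\end{equation}
Hence $c=c^\circ\bar c$. Since $r\geq1/4$, both $w$ and $c$ are smooth on the closed cube $[0,1]^3$.

Let $u_0=1$ and $u_j=p+cj^{-\beta}$ for $j\geq1$. The generalized Bernoulli process \cite{Lee} is the binary sequence whose law is determined by
\begin{equation}\label{gbp}
P(\xi_{i_0}=\cdots=\xi_{i_\ell}=1)=p\prod_{j=1}^{\ell}u_{i_j-i_{j-1}},\qquad 0<i_0<\cdots<i_\ell .
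\end{equation}
The FB distribution $Q_{N,\theta}$ is the law of $B_N=\xi_1+\cdots+\xi_N$. By \eqref{gbp},
\begin{equation}\label{mom}
\begin{gathered}
E B_N=Np,\qquad Q_{N,\theta}(N)=p(p+c)^{N-1},\\
\var (B_N)=Np(1-p)+2pc\sum_{j=1}^{N-1}(N-j)j^{-\beta}.
\end{gathered}
\end{equation}

In the regression model, $\x_i=(1,x_{1i},\dots,x_{ki})^\top$ and $\Theta=(\boldsymbol\psi,\boldsymbol\eta,\boldsymbol\nu)\in\Omega=\mathbb R^{3(k+1)}$. Let $\theta(\x,\Theta)\in(0,1)^3$ be the point whose coordinates have logits $\x^\top\boldsymbol\psi$, $\x^\top\boldsymbol\eta$, $\x^\top\boldsymbol\nu$. Given the covariates, the responses $y_1,\dots,y_n$ are independent with laws $Q_{N,\theta(\x_i,\Theta_0)}$. An MLE $\hat\Theta$ is any maximizer, over all of $\Omega$, of
\[
L(\Theta)=\prod_{i=1}^n Q_{N,\theta(\x_i,\Theta)}(y_i).
\]

We write $\TV$ for total variation distance and $h^2(Q,Q')=1-\sum_y\sqrt{Q(y)Q'(y)}$ for squared Hellinger distance. Recall that
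\begin{equation}\label{hel}
h^2\leq \TV\leq\sqrt2\,h,\qquad \big(\sqrt{Q(D)}-\sqrt{Q'(D)}\big)^2\leq2h^2\quad\text{for every event }D.
\end{equation}
The constant $C$ may change from line to line. A prime marks a quantity computed at a second parameter $\theta'$.

Define $f_j$, $\F_j$ and $d_j$ by
\[
u_j=\sum_{i=1}^jf_iu_{j-i},\qquad \F_j=1-\sum_{i=1}^jf_i,\qquad d_j=u_{j-1}-u_j\qquad(j\geq1),
\]
with $f_0=d_0=0$ and $\F_0=1$. Note that $d_j\geq0$ and $\sum_jd_j=1-p$. The generating functions satisfy $u(s)=1/(1-f(s))$ and $\F(s)=1/\{(1-s)u(s)\}=1/(1-d(s))$. Therefore
\begin{equation}\label{conv}
\F=\sum_{\ell\geq0}d^{*\ell},\qquad \sum_{j\geq0}\F_j=\frac1p,\qquad \sum_{j=0}^Nu_j\F_{N-j}=1 .
\end{equation}

That the times between successes are i.i.d.\ with mean $1/p$ is known \cite[Section 3.2]{Lee2}. We derive it again by Kaluza's argument for log-convex sequences \cite{Kal}, because this also yields a global bound on the score.

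\begin{lemma}\label{ren}
i) $(f_j)$ is a probability distribution with $f_j>0$ for all $j\geq1$. Let $T_0,T_1,\dots$ be independent, with $P(T_0=j)=p\F_{j-1}$ and $P(T_i=j)=f_j$ for $i,j\geq1$, and let $S_\ell=T_1+\cdots+T_\ell$. The success times of $(\xi_i)$ can be realized as $T_0+S_\ell$, $\ell\geq0$. In particular,
\begin{gather}
\{B_N\leq\ell\}=\{T_0+S_\ell>N\},\label{dual}\\
Q_{N,\theta}(0)=\F_N+c\sum_{j=1}^Nj^{-\beta}\F_{N-j},\qquad
Q_{N,\theta}(y)=p\,(\F*\F*f^{*(y-1)})_{N-1}\quad(y\geq1).\label{pmf}
\end{gather}
ii) For fixed $N$ and $0\leq y\leq N$, the function $\ln Q_{N,\theta}(y)$ of $z=\mathrm{logit}\,\theta\in\mathbb R^3$ is smooth and has a bounded gradient.

\noindent iii) There is an absolute constant $C_0$ such that $\TV(Q_{N,\theta},Q_{N,\theta'})\leq C_0N^5|\theta-\theta'|$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the class of positive smooth functions of $z$ whose logarithm has a bounded gradient. It is closed under sums, products and quotients. It contains $p$, $1-p$, $\beta$, $c^\circ$, $1-c^\circ$, and every function of $\theta$ that is smooth and positive on $[0,1]^3$. Hence it contains every smooth function of $\beta\in[0,2]$ that is positive except for a simple zero at $\beta=0$.

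By \eqref{cbar}, $\mathcal L$ contains $\bar c$, $1-w$, $c$ and $u_j$. It therefore contains
\[
d_1=(1-w)+\bar c(1-c^\circ),\qquad d_j=c\,[(j-1)^{-\beta}-j^{-\beta}]\quad(j\geq2).
\]
It also contains $\Delta_j=u_{j+1}u_{j-1}-u_j^2$, since $\Delta_1=\bar c(1-c^\circ)\big(c+p(1-p)/\bar c\big)$ and, for $j\geq2$,
\[
\Delta_j=pc\,[(j-1)^{-\beta}+(j+1)^{-\beta}-2j^{-\beta}]+c^2[(j^2-1)^{-\beta}-j^{-2\beta}].
\]
Each square bracket above is positive for $\beta>0$ and has a simple zero at $\beta=0$.

Put $\rho_j=u_{j+1}/u_j$, so that $\rho_j-\rho_{j-1}=\Delta_j/(u_ju_{j-1})\in\mathcal L$. The definition of $f$ gives
\[
f_1=u_1,\qquad f_{j+1}=\sum_{i=1}^jf_iu_{j-i}(\rho_j-\rho_{j-i}).
\]
Thus $f_j\in\mathcal L$ by induction. By \eqref{conv}, $\F_j\in\mathcal L$ and $f$ is a probability distribution with mean $1/p$. The renewal process with delay $T_0$ is stationary and satisfies \eqref{gbp}, which gives \eqref{dual}. The first formula in \eqref{pmf} follows from $P(T_0>N)=1-p\sum_{j<N}\F_j$ and \eqref{conv}. The second follows by summing over the first and last success times. This proves i), and ii) follows because \eqref{pmf} shows that $Q_{N,\theta}(y)\in\mathcal L$.

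For iii), smoothness of $c$ on the closed cube gives $|d_j-d_j'|\leq CN|\theta-\theta'|$ for $j\leq N$. Since $\F-\F'=\F*\F'*(d-d')$ and $0\leq\F_j,\F'_j\leq1$, we get $|\F_j-\F_j'|\leq CN^3|\theta-\theta'|$ for $j\leq N$. So the two laws of $\min(T_i,N+1)$ are within $CN^4|\theta-\theta'|$ in total variation, for each $i\geq0$. Finally, $B_N$ is a function of these independent variables for $0\leq i<N$.
\end{proof}

\section{Fractional binomial distribution with many trials}

\subsection{Tail probabilities}

Put $A(t)=c\beta t^{-1-\beta}$. For fixed $\theta$, $\F$ is regularly varying with index $-1-\beta$ by \cite[Theorem 3.4]{Lee2}. We need the exact constant, and we need to let $\theta$ approach the boundary. The following is a uniform version of a classical estimate for defective renewal sequences \cite{CNW}.

\begin{lemma}\label{tail}
Let $p\geq p_0>0$.

\noindent i) For $j\geq2$, $A(j)\leq\F_j\leq CA(j)+(1-p_0)^j$, where $C$ depends only on $p_0$.

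\noindent ii) If $j\to\infty$ and $\theta$ varies so that $p\to p_*$ and $cj^{-\beta}\to0$, then
\[
\F_j=(1+o(1))\,p^{-2}A(j)+O((1-p_0)^j),\qquad \sum_{i<j}\F_i\to1/p_* .
\]
\end{lemma}

\begin{proof}
For $i\geq2$ we have $A(i)\leq d_i\leq A(i-1)\leq8A(i)$. The lower bound follows from $\F_j\geq d_j$. In $\F_j=\sum_{\ell=1}^j(d^{*\ell})_j$, the last term is at most $(1-p_0)^j$. If $\ell<j$, every composition of $j$ into $\ell$ parts has a part of size at least $\max(2,j/\ell)$. Hence
\begin{equation}\label{dom}
(d^{*\ell})_j\leq8\ell^4(1-p_0)^{\ell-1}A(j),
\end{equation}
and i) follows.

For ii), fix $\ell$ and $0<\eps<1/\ell$, and note that $\sum_{i>\eps j}d_i=c\lfloor\eps j\rfloor^{-\beta}\to0$. Compositions with two parts above $\eps j$ contribute at most $8\ell^2A(\eps j)\sum_{i>\eps j}d_i=o(A(j))$. In the other compositions, $\ell-1$ parts range freely over $[1,\eps j]$, and the remaining part $i$ satisfies $A(j)\leq d_i\leq(1-\ell\eps)^{-3}A(j)$ for large $j$. Letting $\eps\to0$ gives $(d^{*\ell})_j/A(j)\to\ell(1-p_*)^{\ell-1}$. These limits sum to $p_*^{-2}$, and \eqref{dom} justifies the summation. Similarly, $\sum_{i<j}(d^{*\ell})_i$ tends to $(1-p_*)^\ell$ and is at most $(1-p_0)^\ell$. This gives the second claim.
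\end{proof}

The next lemma says that an unusually small count is caused by a single long run of failures. This is the one-big-jump principle (see \cite{Nag}), which we prove for a varying parameter by the usual truncation method. We use Bennett's inequality \cite{Ben} in the following form: if independent centered variables are bounded above by $b$ and their variances sum to at most $V$, then their sum exceeds $t>0$ with probability at most $(eV/(bt))^{t/b}$.

\begin{lemma}\label{jump}
Consider a sequence of pairs $(N,\theta)$ with $N\to\infty$ and $p\to p_*\in(0,1)$. Suppose that, for some $\delta_0>0$ and $\gamma_0\in(1/2,1)$,
\begin{equation}\label{hyp}
cN^{-\beta}=O(N^{-\delta_0}),\qquad NA(N^{\gamma_0})=O(1).
\end{equation}
Let $\mu=E\min(T_1,N)$ and $m=N/\mu$. Then $m\sim Np$, and if $t=N^{\gamma+o(1)}$ with $\gamma_0<\gamma<1$,
\begin{gather*}
P(|B_N-m|>t)\to0,\\
P(0<B_N<m-t)=(1+o(1))\,p^{\beta}NA(t)+o(N^{-2}).
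\end{gather*}
\end{lemma}

\begin{proof}
Since $c\leq1$, we have $cj^{-\beta}\leq(cN^{-\beta})^{\ln j/\ln N}$ for $j\leq N$. So Lemma \ref{tail} ii) applies whenever $\sqrt N\leq j\leq N$. In particular $\mu=\sum_{j<N}\F_j\to1/p_*$, and $m\sim Np$.

Put $\Lambda=NA(t)+N^{-2}$. The function $sA(s)$ is decreasing, so \eqref{hyp} shows that $\Lambda$ is bounded by a negative power of $N$. The same monotonicity and Lemma \ref{tail} i) give, for each fixed $\tau>0$,
\begin{equation}\label{sums}
P(T_1>\tau t)=O(\Lambda/N),\qquad \sum_{\tau t\leq j<N}\F_j=O\Big(\frac{\Lambda t\ln N}{N}\Big).
\end{equation}
We first show that, for integers $\ell\asymp N$ and real $v\asymp t$,
\begin{equation}\label{walk}
\frac{S_\ell-\ell\mu}{v}\stackrel{p}{\to}0,\qquad P(S_\ell-\ell\mu>v)=\ell p^{-2}A(v)+o(\Lambda).
\end{equation}

Fix $0<\tau<\eps<1/2$. Let $\tilde T_i=T_i1\{T_i\leq\tau v\}$ and $\tilde S_\ell=\tilde T_1+\cdots+\tilde T_\ell$. By \eqref{sums},
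\[
0\leq\ell(\mu-E\tilde T_1)=O(v\Lambda\ln N)=o(v).
\]
The function $s^2A(s)$ is monotone, so $j^2A(j)\leq2+v^2A(v)$ for $1\leq j\leq v$. Thus
\[
V:=\ell E\tilde T_1^2\leq\ell\sum_{j\leq v}(2j+1)\F_j=O\big((N+v^2\Lambda)\ln N\big)=O(v^2N^{-\delta_1}),
\]
where $\delta_1>0$ does not depend on $\tau$. Here we used $\gamma>1/2$. Chebyshev's inequality and $P(S_\ell\neq\tilde S_\ell)=O(\Lambda)$ give the first part of \eqref{walk}. If $\tau\leq\eps\delta_1/3$, Bennett's inequality gives
\[
P(\tilde S_\ell-\ell\mu>\eps v)\leq\Big(\frac{eV}{\tau\eps v^2}\Big)^{\eps/\tau}=O(N^{-3})=o(\Lambda).
\]
If $S_\ell-\ell\mu>v$, then $\tilde S_\ell-\ell\mu>\eps v$, or two of the $T_i$ exceed $\tau v$, or one of them exceeds $(1-\eps)v$. The second event has probability $O(\Lambda^2)$, so
\[
P(S_\ell-\ell\mu>v)\leq\ell P(T_1>(1-\eps)v)+o(\Lambda).
\]
Conversely, the $\ell$ events
\[
\Big\{T_i>(1+\eps)v,\quad \max_{1\le j\le \ell,\,j\neq i}T_j\leq\tau v,\quad S_\ell-T_i-\ell\mu>-\eps v\Big\}
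\]
are disjoint and imply $S_\ell-\ell\mu>v$. By independence, each has probability $(1-o(1))P(T_1>(1+\eps)v)$. Applying Lemma \ref{tail} ii) and letting $\eps\to0$ proves \eqref{walk}.

Now take $\ell=\lceil m-t\rceil-1\sim Np$ and $v=N-\ell\mu\sim t/p$. By \eqref{dual},
\[
\{0<B_N<m-t\}=\{T_0\leq N,\ T_0+S_\ell-\ell\mu>v\}.
\]
The probability of this event is at least $P(T_0\leq N)P(S_\ell-\ell\mu>v)$, where $P(T_0\leq N)=p\mu\to1$. It is at most
\[
P(S_\ell-\ell\mu>(1-\eps)v)+P(\eps v<T_0\leq N),
\]
and the last term is $o(\Lambda)$ by \eqref{sums}, because $\gamma<1$. Letting $\eps\to0$, we find that it equals $Np^{-1}A(t/p)+o(\Lambda)=p^\beta NA(t)+o(\Lambda)$, as claimed.

Since $P(B_N=0)=1-p\mu\to0$, it follows that $P(B_N<m-t)\to0$. Finally, $B_N>m+t$ implies $S_\ell-\ell\mu\leq-(t-1)\mu$ for $\ell=\lfloor m+t\rfloor$, and this has probability $o(1)$ by \eqref{walk}.
\end{proof}

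\subsection{Distance between two distributions}

The next two propositions show that the squared Hellinger distance from $Q_{N,\theta}$ to the FB distributions outside a small neighborhood of $\theta$ is $N^{-(1/2-H)_++o(1)}$. In the lower bound, the competitor $\theta'$ is not confined to a compact set.

\begin{proposition}\label{sep}
Let $K\subset(0,1)^3$ be compact and let $\eps,\delta>0$. There is $\kappa>0$ such that
\[
h^2(Q_{N,\theta},Q_{N,\theta'})\geq\kappa N^{-(1/2-H)_+-\delta}
\]
for all $N\geq3$, $\theta\in K$ and $\theta'\in(0,1)^3$ with $|\theta-\theta'|\geq\eps$.
\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of such triples $(N,\theta,\theta')$ along which $Q=Q_{N,\theta}$ and $Q'=Q_{N,\theta'}$ satisfy $h^2=o(N^{-(1/2-H)_+-\delta})$. Passing to a subsequence, assume that $\theta\to\theta_*\in K$, that $\theta'$ converges in $[0,1]^3$, and that $N$ is constant or tends to infinity. By \eqref{hel}, $|p-p'|\leq\TV=o(N^{-\delta/2})$. It suffices to show that $\beta'\to\beta_*$ and $c'\to c_*$, since then $\theta'\to\theta_*$, a contradiction.

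If $N$ is constant, the three quantities in \eqref{mom} have the same limits under $Q$ and $Q'$. The second gives $c'\to c_*>0$. The third then gives $\beta'\to\beta_*$, because $\sum_j(N-j)j^{-\beta}$ is strictly decreasing in $\beta$ for $N\geq3$. This is the identifiability argument of \cite{LB}. From now on, let $N\to\infty$.

\emph{Step 1: choice of scales.} Let $\gamma_*=\max\{1/2,1/(1+\beta_*)\}$, so that
\[
1-\gamma_*(1+\beta_*)=-(1/2-H_*)_+ .
\]
Let $\Gamma$ be the open interval $(\gamma_*,\min\{1,\gamma_*+\delta/3\})$. For $\gamma\in\Gamma$ we have $NA(N^\gamma)=N^{1-\gamma(1+\beta_*)+o(1)}$. As $1+\beta_*<3$, it follows that
\begin{equation}\label{scale}
NA(N^\gamma)\to0,\qquad h^2+N^{-2}=o(NA(N^\gamma)).
\end{equation}
So Lemma \ref{jump} applies to $\theta$ with any $\gamma_0\in\Gamma$. Since $\TV\to0$, we obtain
\begin{equation}\label{conc}
Q'(|B_N-m|>N^\gamma)\to0\qquad\text{for every }\gamma\in\Gamma .
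\end{equation}

\emph{Step 2: $\theta'$ satisfies \eqref{hyp} for every $\gamma_0\in\Gamma$.} By \eqref{mom}, the variance of $B_N/N$ under $Q$ is bounded by a negative power of $N$, and its variance under $Q'$ is at least $p'c'N^{-\beta'}/2$. The two variances differ by at most $3\,\TV$. This gives the first condition.

For the second, work under $\theta'$ and put
\[
b=N^{\gamma_0},\qquad \ell_-=\lfloor m-b\rfloor-1,\qquad \ell_+=\lceil m+b\rceil,\qquad \lambda=4(2b+3)/p'.
\]
By \eqref{conc} and \eqref{dual}, $T_0+S_{\ell_-}\leq N<T_0+S_{\ell_+}$ with probability tending to one. By Markov's inequality, $S_{\ell_+}-S_{\ell_-}\leq\lambda$ with probability at least $3/4$. Conditioning on $T_0$, we find that for large $N$ some interval of length $\lambda$ contains $S_{\ell_-}$ with probability at least $1/2$.

The Kolmogorov--Rogozin inequality \cite{Rog} states that, with an absolute constant $C$,
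\[
\sup_yP(y\leq S_\ell\leq y+\lambda)\leq C\Big\{\ell\,\inf_yP(T_1\notin[y,y+\lambda])\Big\}^{-1/2}.
\]
An interval $[y,y+\lambda]$ is disjoint from $(2\lambda,\infty)$ or from $[0,\lambda]$, and $P(T_1\leq\lambda)\geq1/2$. So the infimum is at least $P(T_1>2\lambda)$, which is at least $A'(2\lambda)$ by Lemma \ref{tail} i). Hence $\ell_-A'(2\lambda)=O(1)$. Since $\ell_-\asymp N$ and $\lambda\asymp b$, this gives $NA'(N^{\gamma_0})=O(1)$.

\emph{Step 3: comparison of tails.} Lemma \ref{jump} now applies to $\theta'$, with center $m'$. Together with \eqref{conc}, it shows that $|m-m'|\leq2N^\gamma$ eventually, for every $\gamma\in\Gamma$. As $\Gamma$ is open, $m-m'=o(N^\gamma)$ for every $\gamma\in\Gamma$. So the event $D=\{0<B_N<m-N^\gamma\}$ equals $\{0<B_N<m'-t'\}$ with $t'\sim N^\gamma$. By Lemma \ref{jump} and \eqref{scale},
\[
Q(D)\sim p^\beta NA(N^\gamma),\qquad Q'(D)=(1+o(1))(p')^{\beta'}NA'(N^\gamma)+o(Q(D)).
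\]
On the other hand, \eqref{hel} and \eqref{scale} give $Q'(D)\sim Q(D)$. Therefore
\begin{equation}\label{ratio}
\frac{(p')^{\beta'}c'\beta'}{p^\beta c\beta}\,N^{\gamma(\beta-\beta')}\to1\qquad\text{for every }\gamma\in\Gamma .
\end{equation}
Dividing these relations for two values of $\gamma$ gives $(\beta-\beta')\ln N\to0$. Then \eqref{ratio} gives $c'/c\to1$, which completes the proof.
\end{proof}

For the opposite bound we use two classical facts. Let $T_1,T_2,\dots$ be i.i.d.\ and integer-valued with maximal span one, and suppose $E|T_1|^{2+s}<\infty$ for some $s\in(0,1)$. Let $\varphi_\ell$ be the normal density with the mean and variance of $S_\ell$. The local limit theorem with remainder \cite[Theorem 4.5.3]{IL} and the Fuk--Nagaev inequality \cite[Corollary 1.8]{Nag} give, with $C$ depending on $s$ and the law of $T_1$,
\begin{gather}
\sup_j|P(S_\ell=j)-\varphi_\ell(j)|\leq C\ell^{-(1+s)/2},\label{llt}\\
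P(|S_\ell-ES_\ell|>t)\leq C\ell t^{-2-s}+2e^{-t^2/(C\ell)}\qquad(t>0).\label{fn}
\end{gather}

\begin{proposition}\label{twin}
If $H<1/2$, every neighborhood of $\theta$ contains a point $\theta'\neq\theta$ such that, for every $\delta>0$,
\[
\TV(Q_{N,\theta},Q_{N,\theta'})=O(N^{H-1/2+\delta})\qquad\text{as }N\to\infty .
\]
\end{proposition}

\begin{proof}
Here $\beta>1$, and $\sum_jjd_j=\sum_{j\geq0}(u_j-p)=1-p+c\zeta(\beta)$, where $\zeta$ is the Riemann zeta function. By \eqref{conv}, $\sum_jj\F_j=p^{-2}\sum_jjd_j$. Hence
\[
ET_1=1/p,\qquad \var(T_1)=\{1-p+2c\zeta(\beta)\}/p^2 .
\]
Take $p'=p$, $H'$ slightly smaller than $H$, and $c'=c\zeta(\beta)/\zeta(\beta')$. By continuity this defines a point $\theta'\in(0,1)^3$ as close to $\theta$ as we wish. The densities $\varphi_\ell$ are the same for $\theta$ and $\theta'$.

We may assume that $s=1-2H-\delta>0$. By Lemma \ref{tail}, $ET_1^{2+s}$ and $ET_0$ are finite under both parameters. Put $b=N^{(1+\delta)/2}$, and let $T_0^*$ be an independent copy of $T_0$. Use \eqref{pmf}, \eqref{llt}, and the fact that $\varphi_\ell$ has Lipschitz constant $O(1/\ell)$. Uniformly in $|y-Np|\leq b$, they give
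\[
Q_{N,\theta}(y)=p^{-1}P(T_0+T_0^*+S_{y-1}=N+1)=p^{-1}\varphi_{y-1}(N)+O(N^{-(1+s)/2}).
\]
The same expansion holds for $\theta'$. So these values of $y$ contribute $O(N^{(\delta-s)/2})=O(N^{H-1/2+\delta})$ to the total variation distance.

By \eqref{dual}, for large $N$ the event $|B_N-Np|>b$ implies that $T_0>b/3$, or that $|S_\ell-\ell/p|>b/3$ for $\ell=\lceil Np-b\rceil$ or $\ell=\lfloor Np+b\rfloor$. By Markov's inequality and \eqref{fn}, it has probability $O(N^{-s/2})$ under both parameters.
\end{proof}

\section{Large sample properties of the MLE}

\subsection{A bound for arbitrary designs}

The first result has no condition on the covariates or on $\Theta_0$. It uses the standard bracketing argument for likelihood ratios \cite{WS}. The brackets come from a hyperplane arrangement, so no bound on $\Theta$ is needed.

\begin{theorem}\label{oracle}
There is an absolute constant $C$ with the following property. Let $N\geq3$, $t>0$, $\Theta_0\in\Omega$, and let $\x_1,\dots,\x_n$ be fixed. With probability at least $1-e^{-t}$, every $\Theta\in\Omega$ with $L(\Theta)\geq L(\Theta_0)$ satisfies
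\[
D_n(\Theta):=\sum_{i=1}^nh^2\big(Q_{N,\theta(\x_i,\Theta)},Q_{N,\theta(\x_i,\Theta_0)}\big)\leq C(k+1)\ln(nN)+t .
\]
\end{theorem}

\begin{proof}
Put $\epsilon_n=1/\{(N+1)n^2\}$ and $M=\lceil\sqrt3\,C_0N^5/\epsilon_n\rceil$. Divide $[0,1)$ into the intervals $[j/M,(j+1)/M)$. Call two values of $\Theta$ equivalent if, for every $i$, they place each coordinate of $\theta(\x_i,\Theta)$ in the same interval.

For the first coordinate, the intervals are determined by which of the $J=n(M-1)$ affine functions $\x_i^\top\boldsymbol\psi-\mathrm{logit}(j/M)$ are negative. The number of such patterns is at most $\sum_{\ell\leq k+1}\binom J\ell\leq(nM)^{k+1}$, the bound on the number of regions cut out by $J$ hyperplanes in $\mathbb R^{k+1}$. The same holds for $\boldsymbol\eta$ and $\boldsymbol\nu$. So there are at most $(nM)^{3(k+1)}$ classes.

Let $R=3(k+1)\ln(nM)+1+t$. Consider a class that contains a point $\Theta_1$ with $D_n(\Theta_1)>R$. Write $Q_{0i}$ and $Q_{1i}$ for the laws of $y_i$ under $\Theta_0$ and $\Theta_1$. By Lemma \ref{ren} iii), every $\Theta$ in the class satisfies $L(\Theta)\leq U:=\prod_i\{Q_{1i}(y_i)+\epsilon_n\}$. By the Markov and Cauchy--Schwarz inequalities,
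\begin{align*}
P(U\geq L(\Theta_0))&\leq\prod_{i=1}^n\sum_{y=0}^N\sqrt{\{Q_{1i}(y)+\epsilon_n\}Q_{0i}(y)}\\
&\leq\prod_{i=1}^n\Big(1-h^2(Q_{1i},Q_{0i})+\frac1n\Big)\leq e^{1-R}.
\end{align*}
The sum over all such classes is at most $e^{-t}$. Since $M\leq Cn^2N^6$, the theorem follows.
\end{proof}

\subsection{Consistency}

From now on, $k$ is fixed and the covariate vectors are i.i.d.\ copies of a vector $\x$ with an arbitrary distribution. The number of trials is a deterministic sequence $N=N_n$, and $a=\limsup_n\ln N_n/\ln n$. Almost sure statements hold for any joint distribution of the samples of different sizes.

\begin{assumption}\label{ass}
{\it i)} $P(\x^\top{\bf v}=0)<1$ for every nonzero ${\bf v}\in\mathbb R^{k+1}$.\\
{\it ii)} $N_n\geq3$ for all large $n$.
\end{assumption}

Part i) is Assumption 3.2 ii) of \cite{LB}, written without variances. Part ii) is not stated in \cite{LB}, but the identifiability argument there requires it.

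Let $H_0(\x)$ be the second coordinate of $\theta(\x,\Theta_0)$, and let $G(b,s)=\{\x:|\x|\leq b,\ H_0(\x)\geq s\}$. Define
\[
H_\dagger=\sup\big\{s>0:\ E[\x\x^\top1\{\x\in G(b,s)\}]\text{ is positive definite for some }b<\infty\big\}.
\]
As $b\uparrow\infty$ and $s\downarrow0$, the null spaces of these matrices decrease. Under Assumption \ref{ass} i) their intersection is trivial, so one of them is trivial. Hence $H_\dagger>0$ for every $\Theta_0$.

\begin{theorem}\label{local}
Let Assumption \ref{ass} hold.

\noindent i) Suppose $a<\infty$ and $a(1/2-H_\dagger)<1$. There is $\sigma>0$ such that, for every $\eps>0$ and all large $n$,
\begin{equation}\label{exp}
P\big(L(\Theta)\geq L(\Theta_0)\text{ for some }\Theta\in\Omega\text{ with }|\Theta-\Theta_0|\geq\eps\big)\leq\exp(-n^\sigma).
\end{equation}
Consequently, with probability one, the MLE exists for all large $n$ and $\hat\Theta\to\Theta_0$.

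\noindent ii) Suppose $H_\dagger<1/2$ and $a(1/2-H_\dagger)>1$. Suppose also that all slope coefficients in $\Theta_0$ are zero, or that $\x$ takes exactly $k+1$ values. Then every neighborhood of $\Theta_0$ contains a point $\Theta_1$ such that no estimator is consistent in probability at both $\Theta_0$ and $\Theta_1$.
\end{theorem}

\begin{proof}
i) Choose $s\in(0,H_\dagger)$ and $\delta,\sigma>0$ with
\[
a\{(1/2-s)_++\delta\}+2\sigma<1 .
\]
Choose $b$ such that, with $G=G(b,s)$, the matrix $E[\x\x^\top1\{\x\in G\}]$ has smallest eigenvalue $2\lambda>0$. Apply Hoeffding's inequality to each entry of $n^{-1}\sum_i\x_i\x_i^\top1\{\x_i\in G\}$. Outside an event of probability at most $Ce^{-n/C}$, this matrix has smallest eigenvalue at least $\lambda$. Condition on covariates with this property. Since $|\x|\leq b$ on $G$, every unit vector ${\bf v}$ satisfies
\begin{equation}\label{count}
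\#\{i:\ \x_i\in G,\ (\x_i^\top{\bf v})^2\geq\lambda/2\}\geq\frac{\lambda n}{2b^2}.
\end{equation}

If $|\Theta-\Theta_0|\geq\eps$, one of the three blocks of $\Theta-\Theta_0$ has norm at least $\eps/\sqrt3$. By \eqref{count}, the corresponding linear predictor differs from its true value by at least $\eps\sqrt{\lambda/6}$ for at least $\lambda n/(2b^2)$ indices $i$ with $\x_i\in G$. The true predictors are bounded on $G$, and the logistic function is strictly increasing. So for these indices $|\theta(\x_i,\Theta)-\theta(\x_i,\Theta_0)|\geq\eps_1$, where $\eps_1>0$ does not depend on $\Theta$ or $n$.

The set $K=\{\theta(\x,\Theta_0):\x\in G\}$ is compact, and $H\geq s$ on it. By Proposition \ref{sep}, for all large $n$,
\[
\inf_{|\Theta-\Theta_0|\geq\eps}D_n(\Theta)\geq\frac{\kappa\lambda n}{2b^2}\,N_n^{-(1/2-s)_+-\delta}\geq n^{2\sigma}.
\]
Theorem \ref{oracle} with $t=2n^\sigma$ now bounds the probability in \eqref{exp} by $e^{-2n^\sigma}+Ce^{-n/C}$ for large $n$. This proves \eqref{exp}. Outside the event in \eqref{exp}, the continuous function $L$ attains its maximum over $\Omega$, and all maximizers lie within $\eps$ of $\Theta_0$. The Borel--Cantelli lemma completes the proof of i).

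ii) If the slopes are zero, $\theta(\x,\Theta_0)$ is a constant $\theta$ with $H=H_\dagger$. Define $\Theta_1$ by changing the intercepts so that $\theta$ becomes the point $\theta'$ of Proposition \ref{twin}.

If $\x$ takes $k+1$ values, these form a basis of $\mathbb R^{k+1}$, and $H_\dagger$ is the minimum of $H_0$ over them. The values of $\theta(\cdot,\Theta)$ on a basis can be prescribed freely, and they determine $\Theta$ continuously. Define $\Theta_1$ by replacing $\theta$ with $\theta'$ at one point where the minimum is attained, leaving the other values unchanged.

In both cases $\Theta_1\neq\Theta_0$ is as close to $\Theta_0$ as we wish. The total variation distance between the two laws of the whole sample is at most $CnN_n^{H_\dagger-1/2+\delta}$. For small $\delta$, this tends to zero along a subsequence. An estimator consistent at both points would force the distance to tend to one.
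\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For any distribution of $\x$ and any sequence of positive integers $N_n$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\Theta_0\in\Omega$, with probability one, the unrestricted MLE exists for all large $n$ and converges to $\Theta_0$.
\item[(b)] Some sequence of estimators is consistent in probability at every $\Theta_0\in\Omega$.
\item[(c)] Assumption \ref{ass} holds and $\limsup_{n\to\infty}\ln N_n/\ln n\leq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (c), $a(1/2-H_\dagger)<1$ for every $\Theta_0$, because $H_\dagger>0$. So Theorem \ref{local} i) gives (a). Clearly (a) implies (b).

Assume (b). If $\x^\top{\bf v}=0$ almost surely for some ${\bf v}\neq0$, adding ${\bf v}$ to $\boldsymbol\psi$ does not change the law of the sample, which contradicts (b). If $N\leq2$, then by \eqref{mom} the law $Q_{N,\theta}$ depends only on $(p,c)$. Two parameters with zero slopes, equal $(p,c)$ and different $H$ then give the same law. So $N_n\leq2$ for only finitely many $n$, and Assumption \ref{ass} holds. Finally, if $a>2$, choose $\Theta_0$ with zero slopes and with $H$ so small that $a(1/2-H)>1$. Theorem \ref{local} ii) contradicts (b).
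\end{proof}

Taking $k=0$ in Theorem \ref{local} gives the following extension of \cite[Corollary 3.4]{LB}.

\begin{corollary}
Let $y_1,\dots,y_n$ be i.i.d.\ with law $Q_{N_n,\theta}$, where $\theta\in(0,1)^3$, $N_n\geq3$ and $a<\infty$. The MLE over $(0,1)^3$ is strongly consistent if $H\geq1/2$, or if $H<1/2$ and $a<2/(1-2H)$. If $H<1/2$ and $a>2/(1-2H)$, no estimator is consistent throughout a neighborhood of $\theta$.
\end{corollary}

The bound \eqref{exp} applies to every estimator whose likelihood is at least $L(\Theta_0)$. This includes the maximizer over a compact set containing $\Theta_0$, which is the estimator studied in \cite{LB}.

\subsection{Fixed number of trials}

When $N$ is unknown, Lee and Breece replace it by the largest observed response. For fixed $N$, this costs nothing asymptotically.

\begin{theorem}\label{normal}
Let $N\geq3$ be fixed and let Assumption \ref{ass} i) hold. Let $\hat\Theta$ be the unrestricted MLE, computed either with $N$ or with $\hat N=\max_{i\leq n}y_i$. Then $\hat\Theta\to\Theta_0$ almost surely. If $E|\x|^2<\infty$, the Fisher information $I(\Theta_0)$ of one observation is finite and positive definite, and
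\[
\sqrt n(\hat\Theta-\Theta_0)\stackrel{d}{\to}\mathcal N\big(0,I(\Theta_0)^{-1}\big).
\]
\end{theorem}

\begin{proof}
By \eqref{mom}, $P(y_1=N)>0$. So $P(\hat N\neq N)$ decreases geometrically, and it suffices to treat known $N$. Consistency is the case $a=0$ of Theorem \ref{main}.

Let $\mathcal J(z)$ be the $3\times3$ information matrix of $Q_{N,\theta}$ with respect to $z=\mathrm{logit}\,\theta$. By Lemma \ref{ren} ii), it is bounded and continuous. Along a null vector of $\mathcal J(z)$, all probabilities $Q_{N,\theta}(y)$ have derivative zero. The three identities in \eqref{mom} then show, in turn, that $p$, $c$ and $\beta$ have derivative zero. The map $z\mapsto(p,\beta,c)$ has a triangular Jacobian with nonzero diagonal, so the vector is zero. Thus $\mathcal J(z)$ is positive definite. It follows that
\[
I(\Theta)=E\big[\mathcal J(\x^\top\boldsymbol\psi,\x^\top\boldsymbol\eta,\x^\top\boldsymbol\nu)\otimes\x\x^\top\big]
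\]
is finite, continuous by dominated convergence, and positive definite by Assumption \ref{ass} i).

A model with continuously differentiable root density and continuous information is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. In such a model, a consistent MLE is asymptotically normal with covariance $I(\Theta_0)^{-1}$, provided that $I(\Theta_0)$ is nonsingular and the log-density is Lipschitz near $\Theta_0$ with a square integrable constant \cite[Theorem 5.39]{vdV}. By Lemma \ref{ren} ii), $C|\x|$ is such a constant.
\end{proof}

\section{Discussion and conclusion}

Consistency in FB regression requires neither a bounded parameter set nor bounded covariates. Apart from identifiability, the only obstruction is the size of $N$ relative to $n$, and maximum likelihood is consistent on all of $\Omega$ whenever any method is. For fixed $N$ and a correctly specified model, Theorem \ref{normal} also supplies the normal approximation needed for tests on the regression coefficients.

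Some finer questions remain open. For a given $\Theta_0$, we have not settled the boundary case $a(1/2-H_\dagger)=1$, or the case of superpolynomial $N$ when $H_\dagger\geq1/2$. The sharpness in Theorem \ref{local} ii) is proved for zero slopes and for saturated designs, such as a single categorical covariate. With richer designs, the dependence of the variance on $\x$ may identify particular parameter values beyond that threshold. We have also not determined the rate of convergence when $N$ grows. Finally, the results concern global maximizers of the likelihood, and they do not guarantee that a local numerical search will find one.

\end{document}
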